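\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\van}{\operatorname{van}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Gam}{\operatorname{Gamma}}

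\title[Tridiagonal Models for the Entropy of DLNs]
{On Tridiagonal Models for the Entropy of Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Contreras, Nahas, and Kotwal left open whether their entropy formula for the
Deep Linear Network (DLN) has a tridiagonal matrix model at arbitrary
$\beta>0$. We prove that it has no such model with independent entries. Even a
triangular model forces $\beta=2$, and a bidiagonal one then exists only at
width two and in one exceptional case of width three.
\end{abstract}

\maketitle

\section{Overview}

This paper determines when the Boltzmann entropy of a deep linear network (DLN)
is realized by a triangular or tridiagonal random matrix with independent
entries. For the classical ensembles, the models of Dumitriu and Edelman
\cite{DE} carry the Dyson index from $\beta=1,2,4$ to all $\beta>0$. We show
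that the corresponding step is impossible for the DLN.

A DLN of depth $N\ge2$ and width $d$ over $\F\in\{\R,\C,\HH\}$ writes an
end-to-end matrix as a product $X=W_N\cdots W_1$ of $d\times d$ layers. The
factorization is balanced if $W_{p+1}^*W_{p+1}=W_pW_p^*$ for all $p<N$. The
entropy $S^\beta(X)$, where $\beta=\dim_\R\F$, is the log-volume of the set of
balanced factorizations. Let $\Sigma=\diag(\sigma_1>\dots>\sigma_d>0)$ contain
the singular values of $X$, and write $\van(x)=\prod_{i<j}(x_i-x_j)$. Extending
the real case of Menon and Yu \cite{MY}, Contreras, Nahas, and Kotwal
\cite[Theorem~1.1]{CNK} proved that
\begin{equation}\label{eq:entropy}
e^{S^\beta(X)}\ \propto\
\left(\frac{\van(\Sigma^2)}{\van(\Sigma^{2/N})}\right)^{\beta/2}
(\det\Sigma)^{(\beta-1)(1-1/N)} .
\end{equation}
The right-hand side makes sense for every $\beta>0$. They point out in
\cite[Remark~1.2]{CNK} that a tridiagonal model for it, in the manner of
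\cite{DE}, is missing.

To make the question precise, we count balanced factorizations with the measure
$e^{S^\beta}d\vol_{g_N}$, where $g_N$ is the DLN metric on end-to-end matrices.
For $\beta=1$, the submersion theorem of \cite{MY} identifies this measure with
the image of the volume of the balanced manifold. By \cite[Lemma~5.5]{CNK} and
the Jacobian $\van(\Sigma^2)^\beta(\det\Sigma)^{\beta-1}$ of the singular value
decomposition, its radial part is proportional to
\begin{equation}\label{eq:radial}
\van(\Sigma^2)^{\beta/2}\,\van(\Sigma^{2/N})^{\beta/2}\,
(\det\Sigma)^{\beta-2+1/N}\,d\Sigma .
\end{equation}
We therefore consider, for $\beta>0$, $\theta\ge0$, and $a>0$, the probability
law
\begin{equation}\label{eq:law}
P_{\beta,\theta,a}(dx)\ \propto\
\van(x)^{\beta/2}\van(x^\theta)^{\beta/2}\prod_{i=1}^d x_i^{a-1}e^{-x_i}\,dx_i,
\qquad x_1>\dots>x_d>0,
\end{equation}
where $x^\theta$ is replaced by $\log x$ when $\theta=0$. The squared singular
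values $x=\sigma^{2/N}$ of a layer give $\theta=N$. Those of the end-to-end
matrix, $x=\sigma^2$, give $\theta=1/N$, and $\theta=0$ at infinite depth. The
case $\theta=1$ is the $\beta$-Laguerre ensemble.

\subsection{Main result}

\begin{definition}\label{def:model}
A \emph{triangular model} for a law $P$ is a random upper triangular
$d\times d$ matrix $B$ over $\R$, $\C$, or $\HH$, with positive diagonal, such
that
\begin{enumerate}
\item the squared singular values of $B$ have law $P$;
\item $B_{11},\dots,B_{dd}$ and the array $(B_{ij})_{i<j}$ are $d+1$
independent random elements.
\end{enumerate}
A \emph{bidiagonal model} is an upper bidiagonal matrix with independent
entries that satisfies (1).
\end{definition}

The laws of the entries are arbitrary, and the field is unrelated to $\beta$.
Replacing the entries of a bidiagonal matrix by their moduli preserves its
singular values, so a bidiagonal model yields a triangular one. The weight
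$\prod x_i^{a-1}e^{-x_i}$ only serves to normalize: on triangular matrices it
is a product of functions of single entries. Thus we are asking whether
\eqref{eq:radial} itself is the image of a product measure.

For $\theta=1$, a bidiagonal model exists for all $\beta$ and $d$ \cite{DE}. At
depth two or more, the answer is very different.

\begin{theorem}[Classification of models]\label{thm:main}
Let $d\ge2$, $\beta>0$, $a>0$, and $\theta\ge0$ with $\theta\ne1$.
\begin{enumerate}
\item[(i)] $P_{\beta,\theta,a}$ has a triangular model if and only if
$\beta=2$.
\item[(ii)] $P_{\beta,\theta,a}$ has a bidiagonal model if and only if
$\beta=2$ and either $d=2$ or $(d,\theta)=(3,\tfrac12)$.
\end{enumerate}
\end{theorem}

In particular, even the real and quaternionic DLNs have no triangular model.
The exceptional case in (ii) is the end-to-end matrix of the complex DLN of
depth two and width three. With $\chi_m$ denoting independent chi variables,
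a model for it is
\begin{equation}\label{eq:exceptional}
\frac1{\sqrt2}
\begin{pmatrix}
\chi_{2a}&\chi_2&0\\ 0&\chi_{2a+2}&\chi_4\\ 0&0&\chi_{2a+1}
\end{pmatrix}.
\end{equation}

\begin{remark}[Tridiagonal matrices]
Let $H$ be Hermitian and tridiagonal, with independent entries on and above the
diagonal, and let $x\sim P_{\beta,\theta,a}$. Note that $x_1$ is arbitrarily
small with positive probability. Suppose $H$ has size $2d$ and spectrum
$\pm\sqrt{x_i}$. Its diagonal entries sum to zero, so they are constant, and
they vanish because $|H_{kk}|\le\sqrt{x_1}$. Separating odd and even indices
gives a bidiagonal model. Suppose instead that $H$ has size $d$ and spectrum
$x$. Then $|H_{k,k+1}|^2\le H_{kk}H_{k+1,k+1}\le x_1^2$, and independence
forces $H$ to be diagonal, so $H^{1/2}$ is a bidiagonal model. Hence
Theorem~\ref{thm:main}(ii) restricts both kinds of tridiagonal model.
\end{remark}

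\begin{remark}[Earlier work in RMT]
For $\beta=2$, \eqref{eq:law} is the Laguerre Muttalib--Borodin ensemble
\cite{Borodin,Muttalib}. Its triangular model, which is the ``if'' part of (i),
is due to Cheliotis \cite{Cheliotis}. We use it in the form of Forrester and
Wang \cite[Corollary~2.8(a) and Remark~2.9]{FW}: take independent entries,
standard complex Gaussian above the diagonal, and let the $B_{kk}^2$ be gamma
variables with shapes $a,a+\theta,\dots,a+(d-1)\theta$ in any order. Forrester
\cite{Forrester} showed that the real version of this matrix produces a
spherical function in the eigenvalue density. Forrester and Ipsen \cite{FI}
discuss deformations by Jack polynomials at general $\beta$. These works
compute the laws of particular constructions, whereas
Theorem~\ref{thm:main} ranges over all laws for the entries.
\end{remark}

The proof of (i) has two steps. A characterization of the gamma law
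(Proposition~\ref{prop:gamma}) shows that the diagonal of any model consists of
chi variables. This forces one coefficient in the expansion of $\E\sum x_i^2$
as $a\to\infty$ to vanish. We compute that coefficient to be
\begin{equation}\label{eq:obstruction}
\frac{d(d-1)(2+\beta d)}{960}\,\beta(\beta-2)(\theta^4-1).
\end{equation}
For (ii), we continue the moments to negative values of $a$. There a bidiagonal
matrix splits into two blocks, while the ensemble gives an irreducible
determinant.

\subsection{A lower bound and a second reference measure}

For $\beta=2$, one may still ask how sparse a model can be. At large depth, no
entry of Cheliotis's matrix can be spared.

\begin{theorem}[All entries are needed]\label{thm:full}
Let $B$ be an upper triangular matrix with independent entries whose squared
singular values have law $P_{2,\theta,a}$.
\begin{enumerate}
\item[(i)] If $\theta=0$, then each $|B_{kk}|^2$ is a gamma variable of shape
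$a$, and each $|B_{ij}|^2$ with $i<j$ is a standard exponential variable.
\item[(ii)] There is $N_0=N_0(d)$ such that, if $\theta=1/N$ with $N\ge N_0$,
none of the $d(d+1)/2$ entries on or above the diagonal is almost surely zero.
\end{enumerate}
\end{theorem}

The obstruction does not come from our use of $\vol_{g_N}$. One can instead
weight Lebesgue measure on the singular values by \eqref{eq:entropy}.

\begin{proposition}\label{prop:flat}
Let $d,N\ge2$ and $\beta>0$, and put $x=\sigma^{2/N}$ or $x=\sigma^2$. A
probability law proportional to $e^{S^\beta}\prod_i x_i^{a-1}e^{-x_i}dx_i$ has
a triangular model if and only if $\beta=d=N=2$.
\end{proposition}

We make no claim about constructions outside Definition~\ref{def:model}, such
as non-Hermitian eigenvalue problems. The constant $N_0(d)$ comes from a
compactness argument, and we do not determine the least bandwidth for
$\beta=2$ and general $\theta$.

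\subsection{Organization of the paper}

Section~\ref{sec:prelim} places our laws in one homogeneous family and states
the characterization of the gamma law, which is proved in
Section~\ref{sec:gamma}. Section~\ref{sec:moment} computes a second moment in
two ways and deduces Theorem~\ref{thm:main}(i) and
Proposition~\ref{prop:flat}. Section~\ref{sec:complex} treats $\beta=2$ and
proves Theorem~\ref{thm:full} and Theorem~\ref{thm:main}(ii).

\section{Preliminaries}\label{sec:prelim}

\subsection*{Conventions}
The law $\Gam(p)$ has density $u^{p-1}e^{-u}/\Gamma(p)$. Its $m$th moment is
$(p)_m=p(p+1)\cdots(p+m-1)$. For an upper triangular matrix $B$ with squared
singular values $x_1,\dots,x_d$, set $u_k=|B_{kk}|^2$ and
$w=\sum_{i<j}|B_{ij}|^2$. Then
\begin{equation}\label{eq:trace-det}
\sum_i x_i=u_1+\dots+u_d+w,\qquad \prod_i x_i=u_1\cdots u_d .
\end{equation}
Over $\HH$, the second identity follows from the block triangular complex
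representation of $B$, in which each singular value occurs twice.

\subsection*{A homogeneous family of laws}
For $\gamma\in\R$ and $\theta\ge0$, define
\[
\psi(t)=\gamma\log\frac{\sinh(\theta t/2)}{\theta\sinh(t/2)},\qquad
\Psi(x)=\sum_{i<j}\psi(\log x_i-\log x_j),
\]
by continuity when $t=0$ or $\theta=0$. The function $\psi$ is smooth and even,
its derivative is bounded, and
\begin{equation}\label{eq:psi}
\psi(t)=\psi_2t^2+\psi_4t^4+O(t^6),\qquad
\psi_2=\frac{\gamma(\theta^2-1)}{24},\qquad
\psi_4=-\frac{\gamma(\theta^4-1)}{2880}.
\end{equation}
For $b\ge0$, and any $A$ for which it is integrable, consider the density
proportional to
\begin{equation}\label{eq:family}
\van(x)^b\,e^{\Psi(x)}\prod_i x_i^{A-1}e^{-x_i},\qquad x_1>\dots>x_d>0 .
\end{equation}
We have
$x_i^\theta-x_j^\theta=2(x_ix_j)^{\theta/2}\sinh(\tfrac\theta2\log(x_i/x_j))$.
Hence $P_{\beta,\theta,a}$ is the case $b=\beta$, $\gamma=\beta/2$. The laws of
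Proposition~\ref{prop:flat} are the cases $(b,\gamma,\theta)=(0,\beta/2,N)$ and
$(0,-\beta/2,1/N)$. In each case $A-a$ does not depend on $a$. Set
\[
n=A+\frac{b(d-1)}2,\qquad \nu=(d-1)\Bigl(1+\frac{bd}2\Bigr).
\]

\begin{lemma}\label{lem:shape}
Under \eqref{eq:family}, the sum $T=\sum x_i$ has law $\Gam(dn)$. It is
independent of the vector $y$ defined by $x_i=(1+y_i)T/d$. The density of $y$
on $\{y_1>\dots>y_d>-1,\ \sum y_i=0\}$ is proportional to
\begin{equation}\label{eq:shape}
\van(y)^b\,e^{\Psi(1+y)}\prod_i(1+y_i)^{A-1}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi$ is invariant under scaling, and $dx$ is a constant multiple
of $T^{d-1}dT\,dy$. So \eqref{eq:family} factors as $T^{dn-1}e^{-T}$ times
\eqref{eq:shape}.
\end{proof}

\subsection*{The diagonal of a model}

\begin{proposition}\label{prop:gamma}
Let $u_1,\dots,u_d>0$ and $w\ge0$ be independent random variables, and set
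$T=u_1+\dots+u_d+w$ and $Q=u_1\cdots u_d/T^d$. Suppose that $T\sim\Gam(q)$,
that $Q$ is independent of $T$, and that the essential supremum of $Q$ is
$d^{-d}$. Then $u_k\sim\Gam(p_k)$ for some $p_1,\dots,p_d>0$.
\end{proposition}

For $d=1$, this is a form of Lukacs's theorem \cite{Lukacs}. For identically
distributed samples, there are many characterizations by the independence of
the sum and one scale-invariant statistic; see \cite{LS}. We need to allow
unequal laws and the unknown summand $w$, and we give a direct proof in
Section~\ref{sec:gamma}.

\begin{corollary}\label{cor:diagonal}
Let $B$ be upper triangular and satisfy \textup{(1)} and \textup{(2)} of
Definition~\ref{def:model} for a law \eqref{eq:family}. Then
$u_k\sim\Gam(p_k)$ for some $p_k>0$. For $s>-\min_kp_k$, reweighting by
$(u_1\cdots u_d)^s$ preserves \textup{(2)} and the law of $(B_{ij})_{i<j}$, and
adds $s$ to $A$ and to every $p_k$.
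\end{corollary}

\begin{proof}
By \eqref{eq:trace-det}, $Q=d^{-d}\prod(1+y_i)\le d^{-d}$, and $y=0$ lies in
the support of \eqref{eq:shape}. Lemma~\ref{lem:shape} therefore gives the
hypotheses of Proposition~\ref{prop:gamma}. The rest follows from
$\prod u_k=\prod x_i$.
\end{proof}

We write $\E_s$ for expectation after this reweighting.

\section{Proof of Proposition \ref{prop:gamma}}\label{sec:gamma}

We continue the Laplace transform of each $u_k$ to the Riemann surface of the
logarithm, and show that none of its derivatives vanishes there. The method is
in the spirit of classical work of P\'olya and Saxer on zeros of successive
derivatives; see \cite[Chapter~3]{Hayman}.

Since $u_k\le T$, the functions
\[
M_k(z)=\E e^{(1-z)u_k},\qquad
M_{k,j}(z)=(-1)^jM_k^{(j)}(z)=\E\bigl[u_k^je^{(1-z)u_k}\bigr]
\]
are holomorphic for $\re z>0$ and positive for $z>0$. The two independence
hypotheses give
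\[
\E e^{(1-z)w}\prod_kM_{k,j}(z)=\E\bigl[Q^jT^{dj}e^{(1-z)T}\bigr]
=\E[Q^j]\,(q)_{dj}\,z^{-q-dj}.
\]
Put $g_{k,j}(z)=z^jM_{k,j}(z)/j!$. Comparison with $j=0$ yields
\begin{equation}\label{eq:product}
\prod_kg_{k,j}(z)=c_j\prod_kM_k(z),\qquad
c_j=\frac{\E[Q^j]\,(q)_{dj}}{(j!)^d}>0 .
\end{equation}
We have $\E[Q^j]^{1/j}\to d^{-d}$, so $c_j^{1/j}\to1$ by Stirling's formula.

Let $\Omega_\omega$ be the sector $\{z=e^t:|\im t|<\omega\}$ on the Riemann
surface of the logarithm. Thus $\Omega_{\pi/2}$ is the right half-plane.

\begin{lemma}\label{lem:no-zeros}
Suppose that $M_1,\dots,M_d$ extend holomorphically to $\Omega_\omega$, where
$\omega\ge\pi/2$. Then no $M_{k,j}$ vanishes in $\Omega_\omega$, and at each of
its points
\begin{equation}\label{eq:limits}
|g_{k,j}(z)|^{1/j}\to1,\qquad
\frac{zM_{k,j+1}(z)}{jM_{k,j}(z)}\to1\qquad(j\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
First let $z>0$. The Taylor series of $M_k$ at $z$ has radius at least $z$, so
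$\limsup_j g_{k,j}(z)^{1/j}\le1$. By \eqref{eq:product}, the product over $k$
of these roots tends to $1$. Hence each tends to $1$.

The identity \eqref{eq:product} persists on $\Omega_\omega$. So all zeros of
all $M_{k,j}$ lie in the discrete set $Z$ of zeros of $\prod_kM_k$. Fix $k$.
The functions $h_j=j^{-1}\log|g_{k,j}|$ are harmonic on the connected set
$\Omega_\omega\setminus Z$. By Cauchy's estimates they are locally uniformly
bounded above, and they tend to $0$ on the positive axis. By Harnack's
inequality, every subsequence has a further subsequence that converges locally
uniformly to a harmonic function $h$.

The limit $h$ vanishes on the positive axis and satisfies $h(\bar z)=h(z)$ near
it. Thus the holomorphic function $\partial h/\partial z$ vanishes on that
axis, and $h\equiv0$. It follows that $h_j\to0$ and
\[
2z\frac{\partial h_j}{\partial z}=1-\frac{zM_{k,j+1}}{jM_{k,j}}\to0
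\]
locally uniformly on $\Omega_\omega\setminus Z$.

It remains to show that $Z$ is empty. Suppose $z_0\in Z$, and take a small
closed disc about $z_0$ containing no other point of $Z$. For large $j$, the
quotient $M_{k,j+1}/M_{k,j}$ has winding number zero along its boundary. By the
argument principle, $M_{k,j}$ and $M_{k,j+1}=-M_{k,j}'$ vanish to the same
order at $z_0$. That order must be zero. This holds for all $k$, so
\eqref{eq:product} gives $\prod_kM_k(z_0)\ne0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:entire}
Each function $t\mapsto M_k(e^t)$ extends to an entire function.
\end{lemma}

\begin{proof}
Suppose that all $M_k$ extend to $\Omega_\omega$, with $\omega\ge\pi/2$. By
\eqref{eq:limits}, the Taylor series of $M_k$ at $z_0=e^{t_0}\in\Omega_\omega$
converges for $|z-z_0|<|z_0|$. In the variable $t$, this disc is the convex set
\[
|\im(t-t_0)|<\pi/2,\qquad \re(t-t_0)<\log\bigl(2\cos\im(t-t_0)\bigr).
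\]
Its intersection with $\Omega_\omega$ is connected, so the series agrees with
$M_k$ there. Fix $\im t_0$ and let $\re t_0\to\infty$. The discs increase to
the strip $|\im(t-t_0)|<\pi/2$, and the series agree on overlaps by the
identity theorem. Taking $\im t_0=\pm(\omega-\pi/4)$ extends every $M_k$ to
$\Omega_{\omega+\pi/4}$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Fix $k$ and put $m(t)=M_k(e^t)$. By the two lemmas, the entire functions $m$,
$m'=zM_k'$, and $m''-m'=z^2M_k''$ have no zeros. Write $m'/m=e^g$ with $g$
entire. Since $(m''-m')/m=e^g(e^g+g'-1)$, the function $e^g+g'-1$ has no zeros.

Suppose that $g$ is not constant and $g'\not\equiv1$. Then the meromorphic
function $F=e^g/(1-g')$ omits $0$ and $1$. We use Nevanlinna's characteristic
$\mathsf T$ and pole counting function $\mathsf N$, with $r\to\infty$ outside a
set of finite measure \cite[Chapters~1--2]{Hayman}. The lemma on the
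logarithmic derivative gives $\mathsf T(r,g')=o(\mathsf T(r,e^g))$. By the
first main theorem,
\[
\mathsf T(r,F)\sim\mathsf T(r,e^g),\qquad \mathsf N(r,F)=o(\mathsf T(r,e^g)).
\]
The second main theorem for the values $0,1,\infty$ gives
$(1-o(1))\mathsf T(r,F)\le\mathsf N(r,F)$, a contradiction.

If $g'\equiv1$, then $M_k(z)=Ce^{cz}$, which violates the second limit in
\eqref{eq:limits}. Hence $g$ is constant. Since $M_k(1)=1$, we get
$M_k(z)=z^{-p_k}$ with $p_k=\E u_k>0$. That is, $u_k\sim\Gam(p_k)$.
\end{proof}

\section{The second moment}\label{sec:moment}

We expand $\E\sum x_i^2$ as $n\to\infty$, with $b,\gamma,\theta,d$ fixed. We do
this first from the density and then from the entries of a model.

\subsection*{Expansion from the density}

\begin{lemma}\label{lem:size}
Under \eqref{eq:shape}, both $\E|y|^k$ and $\E[|y|^k/(1+y_i)]$ are
$O(n^{-k/2})$ for every $k\ge0$.
\end{lemma}

\begin{proof}
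Since $\psi$ is Lipschitz and $1+y_i\le d$, we have
$e^\Psi\le C\prod(1+y_i)^{-C}$ for a constant $C$. The inequality
$\log(1+y_i)\le y_i-y_i^2/(2d^2)$ gives $\prod(1+y_i)\le e^{-|y|^2/(2d^2)}$.
The measure $\van(y)^bdy$ is homogeneous of degree $\nu$, so both unnormalized
integrals are $O(n^{-(\nu+k)/2})$. The region $|y|\le n^{-1/2}$ shows that the
normalizing constant is at least $cn^{-\nu/2}$.
\end{proof}

\begin{proposition}\label{prop:expansion}
Under \eqref{eq:family},
\[
\E\sum_ix_i^2=dn^2+(1+\nu)n+2d\nu\psi_2+\frac Kn+O(n^{-3/2}),
\]
where
\begin{equation}\label{eq:K}
K=\frac{d\nu\gamma(\theta^2-1)}{1440}
\Bigl[5d(2\gamma-b)(\theta^2-1)+6(b-2)(\theta^2+1)\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
We use the standard method of loop equations. Put $m_k=\sum_iy_i^k$ and
$t_i=\log(1+y_i)$. Let $V$ be a polynomial vector field on the hyperplane
$\sum y_i=0$ that commutes with permutations. It is tangent to the walls
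$y_i=y_j$, and for large $n$ the density \eqref{eq:shape} vanishes on the face
$y_d=-1$. Integration by parts gives
\begin{equation}\label{eq:loop}
\E\Bigl[DV+V\Psi+(A-1)\sum_i\frac{V_i}{1+y_i}\Bigr]=0,\qquad
DV:=\operatorname{div}V+b\sum_{i<j}\frac{V_i-V_j}{y_i-y_j}.
\end{equation}
Here the divergence is taken in the hyperplane, and
\[
V\Psi=\sum_{i<j}\psi'(t_i-t_j)\Bigl(\frac{V_i}{1+y_i}-\frac{V_j}{1+y_j}\Bigr).
\]
With $\kappa=3-3/d+b(d-3/2)$, direct calculation gives
\[
\begin{array}{c|cccc}
V_i& y_i& m_2y_i& y_i^3-m_3/d& y_i^2-m_2/d\\ \hline
DV& \nu& (\nu+2)m_2& \kappa m_2& 0 .
\end{array}
\]

First take $V_i=(1+y_i)(y_i-m_2/d)$, for which $DV=\nu-(\nu+2)m_2/d$ and
$\sum V_i/(1+y_i)=-m_2$. Since $A-1+(\nu+2)/d=n+1/d$, equation
\eqref{eq:loop} becomes
\begin{equation}\label{eq:exact}
\Bigl(n+\frac1d\Bigr)\E m_2=\nu+\E\Phi,\qquad
\Phi:=\sum_{i<j}(y_i-y_j)\psi'(t_i-t_j).
\end{equation}
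Lemma~\ref{lem:shape} then gives the exact formula
\begin{equation}\label{eq:second}
\E\sum_ix_i^2=n\Bigl(n+\frac1d\Bigr)(d+\E m_2)=dn^2+(1+\nu)n+n\,\E\Phi .
\end{equation}

Next we expand $\Phi$. Because $\sum y_i=0$,
\[
\sum_{i<j}(y_i-y_j)(t_i-t_j)=d\sum_iy_it_i,\qquad
\sum_{i<j}(y_i-y_j)^4=dm_4+3m_2^2 .
\]
As $\Phi$ is bounded, we have uniformly in $y$
\begin{equation}\label{eq:Phi}
\Phi=2d\psi_2\Bigl(m_2-\frac{m_3}2+\frac{m_4}3\Bigr)
+4\psi_4(dm_4+3m_2^2)+O(|y|^5).
\end{equation}
By Lemma~\ref{lem:size} and \eqref{eq:exact}, $\E m_2=\nu/n+O(n^{-2})$, and so
$\E\Phi=2d\psi_2\nu/n+O(n^{-3/2})$. Write $\simeq$ for equality up to
$O(n^{-5/2})$. A second use of \eqref{eq:exact} gives
\[
\E m_2\simeq\frac\nu n+\frac{\nu(2d\psi_2-1/d)}{n^2}.
\]

For the other moments, apply \eqref{eq:loop} to the last three fields in the
table. We have $|\psi'(t_i-t_j)|\le C|y|$, so a field of degree $k$ has
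$\E|V\Psi|=O(n^{-(k+1)/2})$. Also, since $\sum V_i=0$,
\[
\sum_i\frac{V_i}{1+y_i}
=-\sum_iV_iy_i+\sum_iV_iy_i^2-\sum_i\frac{V_iy_i^3}{1+y_i}.
\]
Using Lemma~\ref{lem:size} and $A=n+O(1)$, the three fields give in turn
\[
\E m_2^2\simeq\frac{\nu(\nu+2)}{n^2},\qquad
\E m_4\simeq\frac{\nu\kappa}{n^2},\qquad
\E m_3\simeq\E m_4-\frac{\E m_2^2}d .
\]
Substitution in \eqref{eq:Phi} yields $\E\Phi\simeq2d\nu\psi_2/n+K/n^2$, with
\[
\frac K\nu=2d\psi_2\Bigl(2d\psi_2+\frac\nu{2d}-\frac\kappa6\Bigr)
+4\psi_4(d\kappa+3\nu+6).
\]
Now $3\nu-d\kappa=bd^2/2$ and $d\kappa+3\nu+6=d(6+5bd/2-3b)$. Hence
\[
K=d\nu\Bigl(4d\psi_2^2+\frac{bd}6\psi_2+(24+10bd-12b)\psi_4\Bigr),
\]
which is \eqref{eq:K} by \eqref{eq:psi}. The expansion follows from
\eqref{eq:second}.
\end{proof}

\subsection*{Expansion from the entries}

\begin{proposition}\label{prop:necessary}
If \eqref{eq:family} has a triangular model, then $K=0$ and
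$\E w=bd(d-1)/4$.
\end{proposition}

\begin{proof}
Reweight as in Corollary~\ref{cor:diagonal} and let $s\to\infty$, with $n$
referring to the reweighted law. Then $u_k\sim\Gam(n+q_k)$ for constants $q_k$.
Since $\E_sT=dn$, we have $\sum q_k=-\E w$. Consider
\[
\sum_ix_i^2=\sum_{i,j,k,l}
\re\bigl(B_{ij}\overline{B_{kj}}B_{kl}\overline{B_{il}}\bigr).
\]
The terms with $i=k$ or $j=l$ add up to
\[
\sum_ku_k^2+2\sum_{i<j}|B_{ij}|^2(u_i+u_j)
+(\text{terms without diagonal entries}).
\]
Their expectation is $dn^2+(d+2\E w)n$ plus a constant.

Each remaining term involves the four corners of a rectangle. A rectangle
inside the upper triangle has at most one corner on the diagonal. The
expectation of such a term is therefore a constant, or a constant multiple of
\[
\E_sB_{kk}=\frac{\Gamma(n+q_k+\frac12)}{\Gamma(n+q_k)}
=n^{1/2}+\Bigl(\frac{q_k}2-\frac18\Bigr)n^{-1/2}+O(n^{-3/2}).
\]
Altogether,
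\[
\E_s\sum_ix_i^2=dn^2+(d+2\E w)n+c_1n^{1/2}+c_2+c_3n^{-1/2}+O(n^{-3/2}).
\]
There is no term of order $1/n$. Comparison with
Proposition~\ref{prop:expansion} gives $K=0$ and $d+2\E w=1+\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $b=2\gamma=\beta$, the constant \eqref{eq:K} equals
\eqref{eq:obstruction}. As $\theta\ne1$, it vanishes only for $\beta=2$. In
that case Cheliotis's matrix is a model.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Suppose a model exists. Here $b=0$, so Proposition~\ref{prop:necessary} shows
that the model is diagonal. For either choice of variable, $K=0$ reads
\begin{equation}\label{eq:flat}
d\beta=\frac{12}5\cdot\frac{N^2+1}{N^2-1}\le4 .
\end{equation}
The diagonal entries are independent with $u_k\sim\Gam(p_k)$. Comparing
densities, $e^\Psi$ is a constant multiple of
$\sum_\pi\prod_ix_i^{p_{\pi(i)}-A}$, where $\pi$ runs over permutations. So it
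is an entire function of the variables $t_i=\log x_i$.

Fix distinct real $t_2,\dots,t_d$. For real $t_1$, the function $e^\Psi$ is
proportional to $\prod_{j\ge2}h(t_1-t_j)^{\beta/2}$, where $h(t)$ is
$\sinh(Nt/2)/\sinh(t/2)$ or $\sinh(t/2)/\sinh(t/(2N))$. Both are entire
functions with zeros, all of them simple and purely imaginary. The logarithmic
derivative of $e^\Psi$ in $t_1$ therefore has a pole with residue $\beta/2$,
which must be an integer. Now \eqref{eq:flat} forces $\beta=d=N=2$.

Conversely, in that case $e^{S^\beta}$ is proportional to
$(\sigma_1+\sigma_2)(\sigma_1\sigma_2)^{1/2}$. The law is then the
symmetrization of a product of two gamma laws, and it has a diagonal model.
\end{proof}

\section{The complex case and a determinant formula}\label{sec:complex}

\subsection*{Moments as determinants}
Let $\beta=2$. For $\alpha\in\R$, define a linear functional $\ell_\alpha$ on
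polynomials by $\ell_\alpha(x^m)=(\alpha)_m$. It is integration against
$\Gam(\alpha)$ when $\alpha>0$, and $\ell_0(f)=f(0)$. These functionals are
linearly independent, because their generating functions
$\sum_m\ell_\alpha(x^m)t^m/m!=(1-t)^{-\alpha}$ are.

For a real polynomial $f$ and $s>-a$, let $F_s(f)$ be the expectation of
$\prod_if(x_i)$ under $P_{2,\theta,a+s}$. Both Vandermonde factors in
\eqref{eq:law} are now determinants. For $\theta>0$, Andr\'eief's identity
gives
\begin{equation}\label{eq:andreief}
F_s(f)=c\,\det\bigl[(\alpha_j)_i\,\ell_{\alpha_j+i}(f)\bigr]_{j,i=0}^{d-1},
\qquad \alpha_j=a+s+j\theta .
\end{equation}
Taking $f=1$ shows that $1/c=\prod_{j<k}(\alpha_k-\alpha_j)$, which does not
depend on $s$. Letting $\theta\downarrow0$, by dominated convergence, we obtain
for $\theta=0$
\begin{equation}\label{eq:confluent}
F_s(f)=\det\Bigl[\frac1{j!}\,\partial_\alpha^j
\bigl((\alpha)_i\,\ell_{\alpha+i}(f)\bigr)\Bigr]_{j,i=0}^{d-1},
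\qquad \alpha=a+s .
\end{equation}

For $f(x)=x$, the identity $(\alpha)_i(\alpha+i)=\alpha(\alpha+1)_i$ gives
$F_s(f)=\prod_j(a+s+j\theta)$. In the setting of Corollary~\ref{cor:diagonal},
this also equals $\prod_k(p_k+s)$. Hence, as multisets,
\begin{equation}\label{eq:shapes}
\{p_1,\dots,p_d\}=\{a,a+\theta,\dots,a+(d-1)\theta\}.
\end{equation}

\subsection*{Infinite depth}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
(i) We use induction on $d$, the case $d=1$ being trivial. By
Corollary~\ref{cor:diagonal} and \eqref{eq:shapes}, $|B_{kk}|^2\sim\Gam(a)$ for
all $k$. Delete the first column and last row of $B$, and replace the remaining
entries $B_{kk}$ by zero. The result $B'$ is an upper triangular matrix of size
$d-1$ formed by the entries $B_{ij}$ with $i<j$. It suffices to show that its
squared singular values $x'$ have law $P_{2,0,1}$ in width $d-1$.

Let $s\downarrow-a$. Under $\E_s$, all moments of positive order of the
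$|B_{kk}|$ tend to zero, while the law of $B'$ is unchanged. Since
$\prod f(x_i)$ is a polynomial in the real coordinates of $B$,
\[
F_s(f)\longrightarrow f(0)\,\E\prod_{i=1}^{d-1}f(x_i').
\]
On the other hand, at $\alpha=0$ the row $j=0$ of \eqref{eq:confluent} is
$(f(0),0,\dots,0)$. For $i\ge1$,
\[
(\alpha)_i\,\ell_{\alpha+i}(f)
=\int_0^\infty f(x)\,x^{i-1}\frac{x^\alpha}{\Gamma(\alpha)}\,e^{-x}\,dx .
\]
For $j\ge1$, the $j$th derivative of $x^\alpha/\Gamma(\alpha)$ at $\alpha=0$ is
a polynomial in $\log x$ of degree exactly $j-1$. After row operations, the
limit of $F_s(f)$ is a constant multiple of
\[
f(0)\det\Bigl[\int_0^\infty f(x)\,x^{i-1}(\log x)^{j-1}e^{-x}\,dx
\Bigr]_{j,i=1}^{d-1}.
\]
Apply Andr\'eief's identity and normalize at $f=1$. We find that
$\E\prod f(x_i')$ has the same value as under $P_{2,0,1}$. Such products span
the symmetric polynomials, and $P_{2,0,1}$ has exponential moments. Hence
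$x'\sim P_{2,0,1}$.

(ii) By reweighting we may assume $a=1$, and we regard all matrices as
quaternionic. If the claim fails, there are such matrices for a sequence
$N\to\infty$ in which one fixed entry is almost surely zero. The laws
$P_{2,1/N,1}$ converge weakly to $P_{2,0,1}$, so by \eqref{eq:trace-det} the
laws of the matrices are tight. Any limit point is upper triangular with
independent entries, has squared singular values of law $P_{2,0,1}$, and has
the same zero entry. This contradicts (i).
\end{proof}

\subsection*{Splitting and irreducibility}
Let $\theta>0$. We restrict $f$ to polynomials of bounded degree, with the
bound so large that the finitely many $\ell_\alpha$ below are linearly
independent. They may then be treated as independent variables. For
$0\le k\le d-1$, let $G_k(f)$ be the determinant of the matrix
\begin{equation}\label{eq:G}
\bigl[(\alpha)_i\,\ell_{\alpha+i}(f)\bigr],\qquad
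\alpha\in\{(j-k)\theta:0\le j\le d-1,\ j\ne k\},\quad 1\le i\le d-1,
\end{equation}
with rows ordered by increasing $\alpha$.

\begin{lemma}\label{lem:split}
Let $B$ be a bidiagonal model for $P_{2,\theta,a}$, and let $r$ be the index
with $p_r=a+k\theta$. Then $G_k$ is a nonzero multiple of $F_LF_R$, where $F_L$
and $F_R$ are homogeneous polynomials in the coefficients of $f$, of degrees
$r-1$ and $d-r$, with $F_L(1)=F_R(1)=1$.

If $r=2$ and $F_L(f)=f(0)$ for all $f$, then $|B_{12}|^2\sim\Gam(p_2-p_1)$. If
$r=d-1$ and $F_R(f)=f(0)$ for all $f$, then
$|B_{d-1,d}|^2\sim\Gam(p_{d-1}-p_d)$.
\end{lemma}

\begin{proof}
We may assume that $B$ has nonnegative entries. Put $w_l=B_{l,l+1}^2$. The
characteristic polynomial of the tridiagonal matrix $B^*B$ has coefficients
polynomial in the $u_l$ and $w_l$, so $\det f(B^*B)$ is such a polynomial too.
We obtain $F_s(f)$ from it by replacing each $u_l^m$ by $(p_l+s)_m$ and each
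$w_l^m$ by $\E w_l^m$. This expression and \eqref{eq:andreief} are polynomials
in $s$. They therefore agree for all real $s$, and we set $s=-p_r$.

In \eqref{eq:andreief}, the row $j=k$ becomes $(f(0),0,\dots,0)$, so the value
is $\pm cf(0)G_k(f)$. In the other expression, $(0)_m=0$ for $m\ge1$, so we may
put $B_{rr}=0$. Then $B$ is the direct sum of an $(r-1)\times r$ block $B_L$
and a $(d-r+1)\times(d-r)$ block $B_R$, and
\[
\det f(B^*B)=f(0)\,\det f(B_LB_L^*)\,\det f(B_R^*B_R).
\]
The two determinants involve disjoint variables. Let $F_L$ and $F_R$ be their
images under the replacement rule. Cancelling $f(0)$ proves the first claim.

If $r=2$, then $B_LB_L^*=u_1+w_1$, and
$\sum_mF_L(x^m)t^m/m!=(1-t)^{p_2-p_1}\E e^{tw_1}$. If $F_L(f)=f(0)$, this
series is $1$, which identifies the law of $w_1$. The case $r=d-1$ is the same,
with $B_R^*B_R=u_d+w_{d-1}$.
\end{proof}

The next lemma adapts the usual corner argument for Hankel determinants.

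\begin{lemma}\label{lem:irreducible}
Let $\alpha_1<\dots<\alpha_m$, and let $X_\alpha$, $\alpha\in\R$, be
independent variables. Let $(c_{ji})$ be a real $m\times m$ matrix with
$c_{ji}\ne0$ for $i\le j$. Suppose that each column $i\ge2$ also has a nonzero
entry above the diagonal. Then $G=\det[c_{ji}X_{\alpha_j+i}]$ is irreducible.
\end{lemma}

\begin{proof}
In any square submatrix, the variable in the upper left corner occurs nowhere
else, and neither does the one in the lower right corner. In particular, by
induction, a square submatrix with no zero on its diagonal has nonzero
determinant.

The case $m=1$ is clear. For $m\ge2$, put $Y=X_{\alpha_m+m}$ and write
$G=c_{mm}YG'+R$, where $G'$ and $R$ do not involve $Y$. The leading minor $G'$
is irreducible by induction. In a nontrivial factorization of $G$, one factor
is free of $Y$, and so divides $G'$. Hence $G=G'L$ for a linear form $L$
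involving $Y$. Give $X_\alpha$ the weight $\alpha$. Both $G$ and $G'$ are
homogeneous for this weight, so $L$ is as well. Thus $L$ is a multiple of $Y$,
and $Y$ divides $G$.

Let $l<m$ be the largest index with $c_{lm}\ne0$. Extract from $G$ the
coefficients of $X_{\alpha_1+1},\dots,X_{\alpha_{l-1}+l-1}$ in turn. This shows
that $Y$ divides the principal minor on the indices $l,\dots,m$. But at $Y=0$,
that minor is $\pm c_{lm}X_{\alpha_l+m}$ times the minor with rows
$l+1,\dots,m$ and columns $l,\dots,m-1$. The latter has no zero on its
diagonal, so it is nonzero. This is a contradiction.
\end{proof}

\subsection*{Bidiagonal models}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose a bidiagonal model $B$ exists; we take its entries nonnegative. Part
(i) gives $\beta=2$. Let $d\ge3$. Theorem~\ref{thm:full}(i) excludes
$\theta=0$. An entry of \eqref{eq:G} is zero exactly when $\alpha$ is a
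negative integer and $i>-\alpha$.

\emph{The case $\theta\ne\frac12$.} Let $k\in\{0,1,2\}$. The only possible
negative values of $\alpha$ are $-2\theta$ and $-\theta$, and neither is $-1$.
So zeros occur only in the first two rows, and only in columns $i\ge3$. The
entry in position $(2,3)$ vanishes only if $k=2$ and $\theta=2$. In that case
the first row has $\alpha=-4$, and the entry $(1,3)$ is nonzero. Thus
Lemma~\ref{lem:irreducible} shows that $G_0$, $G_1$, and $G_2$ are irreducible.
By Lemma~\ref{lem:split}, each of the three distinct numbers $a$, $a+\theta$,
$a+2\theta$ equals $p_1$ or $p_d$. This is impossible.

\emph{The case $\theta=\frac12$, $d\ge4$.} For $k=0,1$, the matrix
\eqref{eq:G} has no zeros. As before, $\{p_1,p_d\}=\{a,a+\frac12\}$. For
$k=2,3$, the row $\alpha=-1$ is $(-f(0),0,\dots,0)$, and the other rows have no
zeros. By Lemma~\ref{lem:irreducible}, $G_k$ is $f(0)$ times an irreducible
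polynomial of degree $d-2\ge2$. The positions $1$ and $d$ are already occupied.
Hence in Lemma~\ref{lem:split} either $r=2$ and $F_L(f)=f(0)$, or $r=d-1$ and
$F_R(f)=f(0)$. This holds for every large bound on $\deg f$. It follows that
$\{p_2,p_{d-1}\}=\{a+1,a+\frac32\}$, and that $B_{12}^2$ and $B_{d-1,d}^2$ are
gamma variables whose shapes add up to $2$.

These two entries are small too often. Let $\tau>0$ be the largest singular
value of the principal block on the indices $2,\dots,d-1$. Choose a compact
interval $I\subset(0,\infty)$ that contains $\tau$ with positive probability.
By independence, for small $\varepsilon$ the event
\[
\tau\in I,\quad |B_{11}-\tau|\le\varepsilon,\quad |B_{dd}-\tau|\le\varepsilon,
\quad B_{12}\le\varepsilon,\quad B_{d-1,d}\le\varepsilon
\]
has probability at least $c\varepsilon^2\cdot\varepsilon^4$. On this event,
Weyl's inequality places three singular values of $B$ within $3\varepsilon$ of
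$\tau$. Under \eqref{eq:law}, such a cluster near $I$ has probability
$O(\varepsilon^8)$: its volume is $O(\varepsilon^2)$, and each of its three
pairs contributes $O(\varepsilon^2)$ to the density. Letting $\varepsilon\to0$
gives a contradiction.

\emph{Existence.} For $d=2$, Cheliotis's matrix is bidiagonal. For
$(d,\theta)=(3,\frac12)$, take that matrix with the shapes in the order
$a,a+1,a+\frac12$, and write it as
\[
Y=\begin{pmatrix}Y'&g\\0&Y_{33}\end{pmatrix},\qquad
YY^*=\begin{pmatrix}H+gg^*&Y_{33}\,g\\ Y_{33}\,g^*&Y_{33}^2\end{pmatrix},\qquad
H=Y'(Y')^* .
\]
The map $(Y_{11}^2,Y_{22}^2,Y_{12})\mapsto H$ has Jacobian $Y_{22}^2$. So $H$
has density proportional to $(\det H)^{a-1}e^{-\tr H}$, which is invariant
under unitary conjugation. Choose a unitary $U$, depending measurably on $g$,
with $Ug=(0,|g|)^T$. Then $UHU^*$ has the law of $H$ and is independent of
$(g,Y_{33})$. Conjugating $YY^*$ by $U\oplus1$ shows that $g$ can be replaced
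by $(0,|g|)^T$ without changing the law of the singular values. The new matrix
is bidiagonal, and $|g|^2\sim\Gam(2)$. Taking moduli of its entries gives
\eqref{eq:exceptional}.
\end{proof}

\end{document}
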